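# Minimax SNR Limits for Model Order Selection with Summable Signatures in Correlated Compound-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how weak sources can be and still be counted in the model of Terreaux, Jay, Pascal and Ovarlez. There are $m$ sensors and $N\asymp m$ snapshots, and the source signatures are bounded in $\ell^1$. The noise is compound Gaussian, with a finite-variance texture $\tau$ and a Toeplitz scatter matrix whose spectral density is positive and mildly smooth. We show that the minimax signal-to-noise ratio (SNR) tends to zero at a speed set by the *lower* tail of the texture, $\mathbb P(\tau\le t)\sim\kappa t^\nu$.

For $1<\nu<2$ there is a sharp threshold of order $(\log N/N)^{1/(1+\nu)}$, and we find its constant. Below it, no method can count the sources, even if given the scatter matrix and all textures. Above it, one exhaustive-search estimator succeeds without knowing the noise law or any bound on the order. The same holds, with exponent $1/3$, when $\nu=2$ or $\mathbb E[\tau^{-2}]<\infty$. For $\nu<1$ the problem splits. The limit has order $N^{1/2-1/\nu}$ if the number of sources is bounded, and order $N^{-1/(1+\nu)}$, up to a logarithmic factor, if it is not.

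## I. Introduction

Model order selection is the task of deciding how many sources contribute to a multichannel recording. The usual rules read the answer from sample eigenvalues [2], [3]. Random matrix theory gives their range of validity: in white Gaussian noise with $m/N\to c$, a source creates an outlying eigenvalue only when its SNR exceeds $\sqrt c$ [4]. Eigenvalue methods have been extended to Toeplitz noise [5] and, through robust scatter estimators, to Complex Elliptically Symmetric (CES) noise [6], [7].

Terreaux, Jay, Pascal and Ovarlez [1] treat correlation and non-Gaussianity together. They whiten with a Toeplitz-rectified scatter estimate and threshold the eigenvalues of an $M$-estimator. Their signatures are absolutely summable, which keeps the sources out of the whitening matrix. Their textures satisfy an upper-tail condition, and their rule is meant for sufficiently high SNR. We ask how far the SNR can be lowered in this model by any method. Two features that play a technical role in [1], or none at all, decide the answer. Summability makes the signatures approximately sparse, and small textures provide unusually clean snapshots.

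The closest earlier work treats these features separately. In white Gaussian noise, Berthet and Rigollet [8] found detection rates for sparse and $\ell^q$-bounded spikes. Cai, Ma and Wu [9] found the rank detection boundary, up to constants, for jointly sparse spikes of comparable strength. Sharp constants are known in Gaussian models for spikes whose nonzero entries have equal magnitude [10]–[12]. For unstructured signatures and finitely many noise levels, optimal snapshot weights and thresholds appear in [13], [14]. Those thresholds involve $\mathbb E[\tau^{-2}]$, which is infinite for two of the three texture laws simulated in [1].

**Contributions.** Under the assumptions of Section II, and with $\nu$ the lower-tail index of the texture, we prove the following.

(i) For $\nu>1$, a lower bound with an explicit constant (Theorem 1). The least favorable signature has power-law amplitudes, with an exponent determined by the texture.

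(ii) For $\nu>1$, an estimator attaining this constant, uniformly over the number of sources and their relative powers (Theorem 2). It uses no model parameter, but requires exhaustive search.

(iii) For $\nu\le1$, the minimax rate for bounded order (Theorem 3), and the rate for unrestricted order up to a logarithmic factor (Theorem 4). These differ by a power of $N$ when $\nu<1$.

Each theorem is followed by an outline. Complete proofs are in the Supplementary Material.

*Notations:* Vectors and matrices are bold. The norm $\|\cdot\|$ is Euclidean or spectral, and $\mathbf e_j$ is a coordinate vector. The projector onto a set $J$ of sensors is $\mathbf P_J$. As in [1], $\mathcal T(\mathbf A)$ is the Toeplitz matrix whose entries at lag $k$ equal $m^{-1}\sum_{j-l=k}A_{jl}$. Integrals over frequency use the measure $d\lambda/2\pi$. We write $a\ll b$ for $a/b\to0$, and "w.h.p." for "with probability tending to one". Constants $C$ do not depend on $N$, $p$ or $\mathbf M$.

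## II. Model and Assumptions

The observations $\mathbf Y=[\mathbf y_1,\dots,\mathbf y_N]$ are

$$\mathbf y_i=\mathbf M\mathbf s_i+\sqrt{\tau_i}\,\mathbf C^{1/2}\mathbf x_i .\tag{1}$$

Here $\mathbf M\in\mathbb C^{m\times p}$, $\mathbf s_i\sim\mathcal{CN}(\mathbf 0,\mathbf I_p)$, $\mathbf x_i\sim\mathcal{CN}(\mathbf 0,\mathbf I_m)$, and the $\tau_i$ are copies of a positive variable $\tau$. All of these are independent. This is the model of [1] with Gaussian speckle, and with the source covariance absorbed into $\mathbf M$.

**Assumption 1 (Large-dimensional regime).** $N\to\infty$ and $m/N\to c\in(0,\infty)$.

**Assumption 2 (Noise parameters).**

(i) $\mathbf C=(c_{j-l})$ for a fixed sequence with $c_0=1$ and $\sum_k|k|^{1/2}|c_k|<\infty$. The spectral density $f(\lambda)=\sum_kc_ke^{-ik\lambda}$ is positive.

(ii) $\mathbb E[\tau^2]<\infty$.

Condition (i) is stronger than the summability required in [1], and (ii) is weaker than the tail condition there. Only the products $\tau_i\mathbf C$ matter, so $c_0=1$ is a normalization. We set

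$$f_-=\min f,\qquad f_+=\max f,\qquad g=\int 1/f .$$

**Assumption 3 (Signal parameters).** For a fixed $R>0$, the matrix $\mathbf M$ belongs to

$$\mathcal M_p(\theta)=\big\{\mathbf M:\ \|\mathbf M\mathbf v\|_1\le R\|\mathbf v\|\ \text{ for all }\mathbf v,\quad \mathbf M^H\mathbf C^{-1}\mathbf M\succeq\theta\,\mathbf I_p\big\}.$$

For fixed $p$, the first condition amounts to a bound, uniform in $m$, on the $\ell^1$ norms of the columns. This is how summability is used in [1]. The level $\theta$, which may depend on $N$, bounds the whitened power of the weakest signal direction from below. The case $p=0$ is pure noise.

An estimator $\hat p$ is *consistent at level $\theta$ for orders up to $P$* if

$$\sup_{p\le P}\ \sup_{\mathbf M\in\mathcal M_p(\theta)}\mathbb P(\hat p\ne p)\to0 .$$

When $P=\infty$ we say *for all orders*.

Orders $p$ and $p+1$ are *indistinguishable at level $\theta$* if there are priors on $\mathcal M_p(\theta)$ and $\mathcal M_{p+1}(\theta)$ under which the two laws of $(\mathbf Y,\tau_1,\dots,\tau_N)$ have total variation distance tending to zero. Every estimator then has worst-case error probability at least $1/2-o(1)$, even if it knows $\mathbf C$ and the textures.

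**Table I. Smallest level at which the sources can be counted**

| Lower tail of $\tau$ | Bounded order | All orders |
|---|---|---|
| $\mathbb E[\tau^{-2}]<\infty$ | $\left(\dfrac{3R^2g\log N}{2\,\mathbb E[\tau^{-2}]\,N}\right)^{1/3}$, sharp | same |
| $\sim\kappa t^2$ | $\left(\dfrac{9R^2g}{4\kappa N}\right)^{1/3}$, sharp | same |
| $\sim\kappa t^\nu$, $1<\nu<2$ | $\left(\dfrac{(1+\nu)\lvert\sin\pi\nu\rvert R^2g\log N}{4\pi\kappa N}\right)^{1/(1+\nu)}$, sharp | same |
| $\asymp t^\nu$, $0<\nu\le1$ | order $N^{1/2-1/\nu}$ | order $N^{-1/(1+\nu)}$, within a factor $(\log N)^{\nu/(1+\nu)}$ |

## III. A Lower Bound with Exact Constant

### A. Threshold Derivation

Let $D(a)=a-\log(1+a)$, the Kullback–Leibler divergence of $\mathcal{CN}(0,1+a)$ from $\mathcal{CN}(0,1)$. The mean information that one snapshot carries about a source of whitened power $t$ is

$$\psi(t)=\mathbb E\,D(t/\tau).$$

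**Assumption 4 (Texture index above one).** The function $\psi$ is finite, and there is $\nu\in(1,2]$ such that $\psi(xt)/\psi(t)\to x^\nu$ as $t\downarrow0$, for every $x>0$.

Define $\theta_N$ as the unique solution of

$$\boxed{\,N\,\theta_N\,\psi(\theta_N)=\frac{1+\nu}{4}\,R^2g\,\log N\,}\tag{2}$$

and put

$$H=N\psi(\theta_N),\qquad \mu=\frac{2\sqrt\nu}{1+\nu},\qquad K=\frac{R^2g}{\mu^2\theta_N}.\tag{3}$$

Regular variation gives $\log\psi(t)/\log t\to\nu$. Hence

$$\theta_N=N^{-1/(1+\nu)+o(1)},\qquad H\sim K\log(m/K).\tag{4}$$

Thus (2) balances the total information $H$ against the entropy of the positions of $K$ active sensors.

The first three rows of Table I follow from the identity

$$\psi(t)=\int_0^\infty\frac a{1+a}\,\mathbb P(\tau\le t/a)\,da .$$

- If $\mathbb E[\tau^{-2}]<\infty$, dominated convergence gives $\psi(t)\sim t^2\,\mathbb E[\tau^{-2}]/2$, so $\nu=2$.
- If $\mathbb P(\tau\le t)\sim\kappa t^2$, the range $t\ll a\ll1$ dominates and $\psi(t)\sim\kappa t^2\log(1/t)$.
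- If $\mathbb P(\tau\le t)\sim\kappa t^\nu$ with $1<\nu<2$, dominated convergence gives $\psi(t)\sim\kappa\pi t^\nu/|\sin\pi\nu|$.

### B. The Least Favorable Signature

**Theorem 1 (Lower bound).** *Under Assumptions 1–4, for every fixed $p\ge0$ and $\varepsilon\in(0,1)$, orders $p$ and $p+1$ are indistinguishable at level $(1-\varepsilon)\theta_N$.*

*Proof outline.* See Section S-B. The extra source occupies about $K$ random, well-separated sensors. On such sensors the noise is at least as harmful as white noise of variance close to $\tau_i/g$. The $l$-th amplitude is roughly proportional to

$$l^{-(\nu-1)/(2\nu)} .$$

Any $j$ active sensors then hold at most a fraction $(j/K)^{1/\nu}$ of the power, and hence at most a fraction $j/K$ of the information. No part of the source can pay for the entropy of its own position. Two fractional moment bounds turn this into a bound on total variation. ∎

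**Remark 1.** Equal amplitudes would spread the same power over only $\mu^2K$ sensors. The power law uses more sensors at the same $\ell^1$ cost, and is just flat enough not to expose its largest entries. The principle that a planted object is hidden only if all its parts are hidden is familiar from planted subgraphs [15]. Fractional moments are a standard tool for disordered systems.

## IV. A Distribution-Free Estimator Attaining the Bound

Let $\ell=\lceil(\log N)^{1/4}\rceil$. Split the snapshots into a set $I_2$ of size $\lceil N/\ell\rceil$ and its complement $I_1$. Let $\mathcal G$ be the set of multiples of $1/N$ in $[N^{-1/2},N^{-0.3}]$.

### A. Whitening Step

We use the rectified sample covariance matrix of [1], normalized to have unit diagonal, and estimate each texture from the energy of its snapshot:

$$\mathbf S=\sum_{i\in I_1}\mathbf y_i\mathbf y_i^H,\qquad \hat{\mathbf C}=\frac{\mathcal T(\mathbf S)}{[\mathcal T(\mathbf S)]_{11}},\qquad\hat\tau_i=\frac{\|\mathbf y_i\|^2}{m}.$$

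Put $D_-(a)=\log(1+a)-a/(1+a)$. For $b\le t$ in $\mathcal G$, write

$$\sigma_i=\tau_i+b,\qquad a_i=t/\sigma_i,\qquad\omega_i=a_i/(1+a_i).$$

The *score* of a filter $\mathbf w\ne\mathbf 0$ on a set $I$ of snapshots is

$$A_I(\mathbf w;b,t)=\underbrace{\sum_{i\in I}\frac{\omega_i\,|\mathbf w^H\mathbf y_i|^2}{\sigma_i\,\mathbf w^H\mathbf C\mathbf w}}_{Q}-\underbrace{\sum_{i\in I}\log(1+a_i)}_{G}-\frac3\ell\underbrace{\sum_{i\in I}D_-(a_i)}_{U}.\tag{5}$$

Here $Q-G$ is the log-likelihood ratio of output power $b+t$ against output power $b$. The floor $b$ absorbs leakage from the tails of strong sources. Let $\hat A_I$ be the same score computed with $\hat{\mathbf C}$ and the $\hat\tau_i$.

### B. Sensor Selection

Call $\mathbf w$ *$b$-significant* if, for some $1\le j\le m$ and some $t\ge b$ in $\mathcal G$, it is supported on a union of $j$ intervals of $\ell$ consecutive sensors and

$$\hat A_{I_1}(\mathbf w;b,t)>\operatorname{pen}(j):=\Big(1+\frac4\ell\Big)\Big(j\log\frac{em}j+j\ell^2+N^{1/4}\Big).\tag{6}$$

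Let $\hat J_b$ be a smallest set of sensors that meets the support of every $b$-significant filter, with ties broken by a fixed rule. Let $\hat J_b^+$ consist of the sensors within distance $\ell$ of $\hat J_b$.

The plan of selecting a set whose complement looks like noise, and then counting eigenvalues on that set, comes from [9].

### C. Model Order Selection

For $b\in\mathcal G$ and $b'\le t'$ in $\mathcal G$, consider the largest dimension of a subspace of filters supported on $\hat J_b^+$ whose nonzero elements all satisfy

$$\hat A_{I_2}(\mathbf w;b',t')>2\big(\ell\,|\hat J_b^+|+N^{1/4}\big).\tag{7}$$

This dimension counts the generalized eigenvalues of a weighted sample covariance matrix that exceed a threshold. Let $\hat p$ be its maximum over $(b,b',t')$.

**Theorem 2 (Attainment).** *Under Assumptions 1–4, for every $\varepsilon>0$, the estimator $\hat p$ is consistent at level $(1+\varepsilon)\theta_N$ for all orders.*

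The estimator does not depend on $\varepsilon$, $R$, $\mathbf C$ or the texture law.

*Proof outline.* See Section S-C. Grothendieck's factorization gives $O(K)$ sensors outside which the whole signal lies below the floor. This bounds $|\hat J_b|$. An extremal inequality shows that every signature above the threshold has a part that triggers (6). Hence $\hat J_b^+$ retains power of order $\theta_N$ in every signal direction. Once the sensors are chosen there is no position entropy left to pay, so the small sample $I_2$ suffices for counting. ∎

## V. Textures with Index at Most One

In this section Assumption 4 is replaced by the following.

**Assumption 5 (Texture index at most one).** For some $\nu\in(0,1]$, $\mathbb P(\tau\le t)\asymp t^\nu$ as $t\downarrow0$.

### A. Bounded Order

**Theorem 3 (Rate for bounded order).** *Suppose that Assumptions 1–3 and 5 hold.*

*(a) If $\theta\ll N^{1/2-1/\nu}$, orders $p$ and $p+1$ are indistinguishable at level $\theta$ for every fixed $p$.*

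*(b) If $\theta\gg N^{1/2-1/\nu}$ and $P$ is fixed, an estimator depending only on $(P,\nu,\theta)$ is consistent at level $\theta$ for orders up to $P$.*

*Proof outline.* See Section S-D. Part (a) is a second moment bound in which the moduli of the source amplitudes are revealed and their phases are not. Part (b) finds $2P$ very quiet snapshots and thresholds the singular values of a block of their Gram matrix. It uses neither whitening nor summability. ∎

### B. Unrestricted Order

**Theorem 4 (Rate for unrestricted order).** *Suppose that Assumptions 1–3 and 5 hold.*

*(a) If $\theta\ll N^{-1/(1+\nu)}$ and $k=\lfloor N^{1/(1+\nu)}\rfloor$, orders $k-1$ and $k$ are indistinguishable at level $\theta$.*

*(b) If $\theta\gg\big((\log N)^\nu/N\big)^{1/(1+\nu)}$, an estimator depending only on $(\nu,\theta)$ is consistent at level $\theta$ for all orders.*

*Proof outline.* See Section S-E. For (a), one random direction is removed from $k$ equal sources. Noticing this takes on the order of $k$ snapshots with $\tau_i\lesssim\theta$, and there are too few of them. For (b), we keep the quiet snapshots and search over approximately sparse filters. ∎

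## VI. Examples and Comparisons

The simulations in [1] use $c_k=\rho^{|k|}$, for which $g=(1+\rho^2)/(1-\rho^2)$.

*Inverse-gamma textures.* With shape $10$ and mean one, $\mathbb E[\tau^{-2}]=110/81$. For $\rho=0.7$, the sharp threshold is asymptotically about $1.48\,(R^2\log N/N)^{1/3}$.

*Squared Student textures, and $K$-distributed noise of shape $0.5$.* Both have $\nu=1/2$. A bounded number of sources can be counted down to $N^{-3/2}$. Without a bound on the order, the limit rises to $N^{-2/3}$, up to a logarithmic factor. The two laws have very different upper tails and the same exponents.

*General $K$-distributed noise.* A gamma texture has lower-tail exponent equal to its shape parameter, so this family passes through every row of Table I. Bounding the order changes the exponent exactly when the shape is below one. Above one it does not even change the constant.

## VII. Conclusion

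With summable signatures and compound-Gaussian Toeplitz noise, the SNR needed for model order selection vanishes polynomially for all the texture classes considered. The lower tail of the texture fixes the exponent. For index above one the threshold is sharp, and the noise spectrum enters only through $\int1/f$.

Two questions remain open here. The first is the logarithmic gap in Theorem 4. The second is how close a polynomial-time method can come to Theorems 2 and 4(b), whose estimators serve to locate the asymptotic limit and are not proposed for practical use.

## References

[1] E. Terreaux, E. Jay, F. Pascal and J.-P. Ovarlez, "A robust framework for model order selection in correlated large-dimensional CES noise," arXiv:2606.06426, 2026.

[2] M. Wax and T. Kailath, "Detection of signals by information theoretic criteria," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 33, 1985.

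[3] S. Kritchman and B. Nadler, "Non-parametric detection of the number of signals: Hypothesis testing and random matrix theory," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[4] J. Baik, G. Ben Arous and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, vol. 33, 2005.

[5] J. Vinogradova, R. Couillet and W. Hachem, "Estimation of Toeplitz covariance matrices in large dimensional regime with application to source detection," arXiv:1403.1243.

[6] R. Couillet, "Robust spiked random matrices and a robust G-MUSIC estimator," *J. Multivariate Anal.*, vol. 140, 2015.

[7] T. Zhang, X. Cheng and A. Singer, "Marčenko–Pastur law for Tyler's M-estimator," *J. Multivariate Anal.*, vol. 149, 2016.

[8] Q. Berthet and P. Rigollet, "Optimal detection of sparse principal components in high dimension," *Ann. Statist.*, vol. 41, 2013.

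[9] T. Cai, Z. Ma and Y. Wu, "Optimal estimation and rank detection for sparse spiked covariance matrices," *Probab. Theory Related Fields*, vol. 161, 2015.

[10] J. Banks, C. Moore, R. Vershynin, N. Verzelen and J. Xu, "Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[11] A. Perry, A. S. Wein and A. S. Bandeira, "Statistical limits of spiked tensor models," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 56, 2020.

[12] J. Niles-Weed and I. Zadik, "The all-or-nothing phenomenon in sparse tensor PCA," arXiv:2007.11138.

[13] D. Hong, F. Yang, J. A. Fessler and L. Balzano, "Optimally weighted PCA for high-dimensional heteroscedastic data," *SIAM J. Math. Data Sci.*, vol. 5, 2023.

[14] J. K. Behne and G. Reeves, "Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity," *Proc. AISTATS*, 2022.

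[15] E. Mossel, J. Niles-Weed, Y. Sohn, N. Sun and I. Zadik, "Sharp thresholds in inference of planted subgraphs," arXiv:2302.14830.

[16] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[17] G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.*, vol. 49, 2012.

[18] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

[19] H. E. Daniels, "The statistical theory of the strength of bundles of threads. I," *Proc. Roy. Soc. London A*, vol. 183, 1945.

---

# Supplementary Material

Throughout, $N$ is large, and probability bounds are uniform over the matrices $\mathbf M$ under consideration.

## S-A. Auxiliary Results

We use a standard consequence of Bernstein's inequality and a net argument [16, Chapters 2 and 4]. Let $\boldsymbol\zeta_i$ be independent $\mathcal{CN}(\mathbf 0,\mathbf I_d)$ vectors, and let $\mathbf r=(r_i)$ be real weights. With probability at least $1-2e^{-z}$,

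$$\Big\|\sum_ir_i(\boldsymbol\zeta_i\boldsymbol\zeta_i^H-\mathbf I)\Big\|\le C\big(\|\mathbf r\|\sqrt{d+z}+\|\mathbf r\|_\infty(d+z)\big).\tag{S1}$$

Put $D_+(a)=a^2/(1+a)$ and $\omega=a/(1+a)$. The functions $D,D_-,D_+$ are increasing, and

$$D_+=D+D_-=aD'(a),\qquad D_-=\sum_{k\ge2}\frac{\omega^k}k,\qquad\frac{\omega^2}2\le D_-\le D.\tag{S2}$$

**Lemma S-1 (Summable signatures).** *Suppose $\|\mathbf M\mathbf v\|_1\le R\|\mathbf v\|$ for all $\mathbf v$. Then $\|\mathbf M^H\mathbf w\|\le R\|\mathbf w\|_\infty$ and $\|\mathbf M\|_F\le R$. For each $r>0$ there is a set $J_0$ with $|J_0|\le2R^2/r$ and $\|\mathbf P_{J_0^c}\mathbf M\|^2\le r$.*

*Proof.* The first bound follows by duality. Averaging its square over sign vectors gives the second.

The little Grothendieck theorem [17, Section 5] states that a linear map $T$ from $\ell_\infty^m$ to a Hilbert space admits a probability vector $\pi$ with $\|T\mathbf w\|^2\le2\|T\|^2\sum_j\pi_j|w_j|^2$ for all $\mathbf w$. Apply it to $\mathbf M^H$ and take $J_0=\{j:\pi_j>r/(2R^2)\}$. ∎

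**Lemma S-2 (Inverse Toeplitz matrices).** *Fix $\delta\in(0,1)$.*

*(i) $[\mathbf C^{-1}]_{jj}\le g$ for all $j$.*

*(ii) There is a set $\Lambda$ of sensors, with $|\Lambda|\asymp m$, such that every $\mathbf h$ supported on $\Lambda$ satisfies*

$$(1-\delta)g\|\mathbf h\|^2\le\mathbf h^H\mathbf C^{-1}\mathbf h\le(1+\delta)g\|\mathbf h\|^2 .$$

*In particular, $\mathbf C\succeq\mathbf P_\Lambda/((1+\delta)g)$.*

*(iii) There is a matrix $\mathbf W$, of bandwidth independent of $m$, with $(1-\delta)\mathbf C^{-1}\preceq\mathbf W^H\mathbf W\preceq\mathbf C^{-1}$.*

*Proof.* With $\hat h(\lambda)=\sum_jh_je^{-ij\lambda}$,

$$\mathbf h^H\mathbf C^{-1}\mathbf h=\max_{\mathbf w\in\mathbb C^m}\int\big(2\operatorname{Re}\overline{\hat w}\hat h-f|\hat w|^2\big)\le\int|\hat h|^2/f .$$

This gives (i).

For (ii), choose a real trigonometric polynomial $\varphi$ with $(1-\varphi f)^2\le\delta/2$. Take $B\ge\deg\varphi$ and $\Lambda=B\mathbb Z\cap[B+1,m-B]$. For $\mathbf h$ supported on $\Lambda$, the choice $\hat w=\varphi\hat h$ is admissible and gives

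$$\mathbf h^H\mathbf C^{-1}\mathbf h\ge(1-\delta/2)\int|\hat h|^2/f .$$

Since $|\hat h|^2$ has period $2\pi/B$, we may replace $1/f$ in this integral by the average of its $B$ translates. For large $B$ that average is uniformly within $\delta g/2$ of $g$, which proves both inequalities. The upper one says $\|\mathbf C^{-1/2}\mathbf P_\Lambda\|^2\le(1+\delta)g$, and this is equivalent to the last assertion.

For (iii), approximate $z^{-1/2}$ on $[f_-,f_+]$ by a polynomial, and evaluate it at a banded truncation of $\mathbf C$. The result approximates $\mathbf C^{-1/2}$ in norm as closely as desired, uniformly in $m$. Multiply it by a constant slightly below one. ∎

**Lemma S-3 (Calibration).** *Under Assumptions 1–3, w.h.p.*

$$\|\hat{\mathbf C}-\mathbf C\|\le\frac{C\log N}{\sqrt N},\qquad|\hat\tau_i-\tau_i|\le C\log N\Big(\frac{\tau_i}{\sqrt N}+\frac1N\Big)\quad\text{for all }i .$$

*Proof.* Condition on the textures. The covariance of $\mathbf y_i$ has trace $m\tau_i+\|\mathbf M\|_F^2$ and Frobenius norm at most $f_+\sqrt m\,\tau_i+R^2$. Apply (S1) with $d=1$, with its eigenvalues as weights, and with $z=3\log N$. This gives the second bound.

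For the first, we follow the symbol argument of [1], [5]. Let $\mathbf d(\lambda)=m^{-1/2}(e^{ij\lambda})_j$. The symbol of $\mathcal T(\mathbf S)$ is $\sum_{i\in I_1}|\mathbf d^H\mathbf y_i|^2$, a trigonometric polynomial of degree below $m$. Its $i$-th term has mean $\tau_i\mathbf d^H\mathbf C\mathbf d+\|\mathbf M^H\mathbf d\|^2$, where

$$|\mathbf d^H\mathbf C\mathbf d-f|\le m^{-1/2}\sum_k|k|^{1/2}|c_k|,\qquad\|\mathbf M^H\mathbf d\|^2\le R^2/m .$$

W.h.p. $\sum_i\tau_i^2\le CN$. By (S1), the symbol is then w.h.p. within $C\sqrt N\log N$ of its mean at $8m$ equispaced frequencies. Bernstein's derivative inequality extends this to all frequencies, at the cost of a factor two.

The norm of a Toeplitz matrix is at most the supremum of its symbol. Since $\sum_{I_1}\tau_i\asymp N$ w.h.p., we get

$$\Big\|\mathcal T(\mathbf S)\Big/\sum_{i\in I_1}\tau_i-\mathbf C\Big\|\le CN^{-1/2}\log N .$$

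Normalizing the diagonal preserves this order because $c_0=1$. ∎

**Lemma S-4 (Texture sums).** *Suppose that Assumption 4 holds. Put $\alpha_i=\theta_N/\tau_i$, and let $s_i$ be $\mathcal{CN}(0,1)$ variables independent of each other and of the textures.*

*(i) Define $F_+(x)=\sum_iD_+(x\alpha_i)|s_i|^2$ and $F_-(x)=\sum_iD_-(x\alpha_i)$. In probability, uniformly on $[0,1]$,*

$$F_+(x)/H\to\nu x^\nu,\qquad F_-(x)/H\to(\nu-1)x^\nu .$$

*(ii) For each $\eta>0$ there is $\beta_0>0$ with the following property. For $I\in\{I_1,I_2\}$, w.h.p.*

$$\Psi_I(b,t):=\sum_{i\in I}D\Big(\frac t{\tau_i+b}\Big)\ge(x^\nu-\eta)\frac{|I|}NH$$

*for all $x\in[0,1]$, $t\ge x\theta_N$ and $0\le b\le\beta_0\theta_N$.*

*Proof.* The function $\psi$ is convex and regularly varying, so its difference quotients give $t\psi'(t)/\psi(t)\to\nu$. By (S2), $t\psi'(t)=\mathbb E D_+(t/\tau)$. Hence the expectations in (i) have the stated limits.

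For $a>L$, convexity gives $D_+(a)\le a\le LD(a/L)/D(1)\le4LD(a/L)$. Therefore

$$\mathbb E[D_+(\alpha_i);\,\alpha_i>L]\le4L\,\psi(\theta_N/L)=(4L^{1-\nu}+o(1))\,\psi(\theta_N).\tag{S3}$$

For fixed $x$, the sums restricted to $\alpha_i\le L$ have variance $O(LH)=o(H^2)$. Chebyshev's inequality, followed by (S3) with $L\to\infty$, gives pointwise convergence. Monotonicity in $x$ makes it uniform.

For (ii), monotonicity reduces the claim to $b=\beta_0\theta_N$, $t=x\theta_N$ and finitely many $x$, with $\eta/2$ in place of $\eta$. If $\alpha_i\le L$, then $\tau_i+b\le(1+L\beta_0)\tau_i$. By (S3), each summand has mean at least

$$\Big[\Big(\frac x{1+L\beta_0}\Big)^\nu-4L^{1-\nu}-o(1)\Big]\psi(\theta_N).$$

Choose $L$ large and then $\beta_0$ small. The summands are bounded by $1/\beta_0$ and $|I|H/N\to\infty$, so Chebyshev's inequality finishes the proof. ∎

**Reduction to white noise.** Suppose $\mathbf C\succeq\sigma\mathbf P_\Lambda$ and all signatures are supported on $\Lambda$. Given the textures, model (1) is obtained from the model with noise covariance $\sigma\tau_i\mathbf P_\Lambda$ by adding independent $\mathcal{CN}(\mathbf 0,\tau_i(\mathbf C-\sigma\mathbf P_\Lambda))$ vectors. Sources with known signatures that are common to two hypotheses can be added in the same way. Neither operation increases total variation. It therefore suffices to prove each lower bound in white noise on $\Lambda$, without the common sources.

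## S-B. Proof of Theorem 1

*Step 1: Construction.* Fix a small $\delta>0$ and take $\Lambda$ from Lemma S-2(ii). Reserve $p$ of its sensors, and let $\mathbf M_0$ have columns $\sqrt{\theta_N/g}\,\mathbf e_j$ at those sensors.

For $l$ in $\mathcal L=\{l\in\mathbb N:\delta K<l\le K\}$, put

$$q_l=(l/K)^{1/\nu}-((l-1)/K)^{1/\nu}.$$

By concavity, every $S\subset\mathcal L$ satisfies

$$\sum_{l\in S}q_l\le(|S|/K)^{1/\nu},\qquad\sum_{l\in S}q_l\le\frac{|S|}{\delta K}.\tag{S4}$$

Also $\sum_{\mathcal L}q_l\to1-\delta^{1/\nu}$, and a Riemann sum gives $\sum_{\mathcal L}\sqrt{q_l}\le(\mu+o(1))\sqrt K$.

From the remaining sensors of $\Lambda$, form disjoint groups of size $n=\lfloor(|\Lambda|-p)/K\rfloor$, one for each $l\in\mathcal L$. Choose $j_l$ independently and uniformly in group $l$, and set

$$\mathbf u=\sum_{l\in\mathcal L}\sqrt{q_l}\,\mathbf e_{j_l},\qquad\mathbf h=\sqrt{(1-2\delta)\theta_N/g}\;\mathbf u,\qquad\mathbf M_1=[\mathbf M_0,\mathbf h].$$

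By (3), $\|\mathbf h\|_1\le(\sqrt{1-2\delta}+o(1))R$. The other columns have $\ell^1$ norm $o(1)$. All columns are orthogonal and supported on $\Lambda$. By Lemma S-2(ii), both $\mathbf M_0$ and $\mathbf M_1$ satisfy Assumption 3 at level $(1-\varepsilon)\theta_N$ if $\delta$ is small enough.

By the reduction to white noise, it suffices to compare standard Gaussian vectors $\boldsymbol\xi_i$ with

$$\mathbf z_i=\sqrt{x_*\alpha_i}\,s_i\mathbf u+\boldsymbol\xi_i,\qquad x_*=(1+\delta)(1-2\delta)\le1-\delta .$$

From (4),

$$H\sim K\log n,\qquad\log K/\log n\to1/\nu.\tag{S5}$$

*Step 2: Reduction to the parts of the signature.* Let $L_{\mathbf j}$ be the likelihood ratio, given the textures, for the positions $\mathbf j=(j_l)$. Let $\bar L$ be its average over positions.

Work under the alternative with true positions $\mathbf j$. Let $\mathcal F$ be generated by $\mathbf j$, the textures, the $s_i$, and the data at the true positions. For $S\subset\mathcal L$, let $L_S$ be the likelihood ratio of the data at $\{j_l:l\in S\}$ alone.

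Suppose $\mathbf j'$ agrees with $\mathbf j$ exactly on $S$. Its other positions carry pure noise independent of $\mathcal F$. Integrating them out gives $\mathbb E[L_{\mathbf j'}\mid\mathcal F]=L_S$. Hence

$$\mathbb E[\bar L\mid\mathcal F]\le1+Z,\qquad Z=\sum_{S\ne\emptyset}n^{-|S|}L_S .$$

The Hellinger affinity of the two hypotheses equals $\mathbb E\,\bar L^{-1/2}$, computed under the alternative. By Jensen's inequality it is at least $\mathbb E(1+Z)^{-1/2}$. It therefore suffices to show that $Z\to0$ in probability.

*Step 3: Fractional moments.* Put $x_S=x_*\sum_{l\in S}q_l$ and $\omega_i=x_S\alpha_i/(1+x_S\alpha_i)$. Then

$$\log L_S=\sum_i\Big(\omega_i\big|\sqrt{x_S\alpha_i}\,s_i+\xi_i\big|^2+\log(1-\omega_i)\Big),$$

with independent standard complex Gaussians $\xi_i$. Let $\mathbb E'$ denote expectation given $(\tau_i,s_i)_i$. For $0<\gamma<1$, Gaussian integration gives

$$\log\mathbb E'L_S^\gamma=\sum_i\Big(\frac{\gamma D_+(x_S\alpha_i)|s_i|^2}{1-\gamma\omega_i}+\sum_{k\ge2}(\gamma^k-\gamma)\frac{\omega_i^k}k\Big).$$

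By (S2),

$$\frac1\gamma\log\mathbb E'L_S^\gamma\le\frac{F_+(x_S)}{1-\gamma}-(1-\gamma)F_-(x_S).\tag{S6}$$

Write $Z=Z_1+Z_2$, where $Z_1$ collects the sets with $x_S\le x_0$. The constant $x_0\in(0,1)$ is chosen in the next step.

*Step 4: Small parts.* Fix $\gamma\in(1/\nu,1)$. The function $F_+(x)/x$ is increasing. By (S4), (S5) and Lemma S-4(i), w.h.p. all sets with $x_S\le x_0$ satisfy

$$F_+(x_S)\le\frac{|S|}{\delta K}\cdot\frac{F_+(x_0)}{x_0}\le\frac{3x_0^{\nu-1}}\delta|S|\log n .$$

Choose $x_0$ so small that $\chi=3x_0^{\nu-1}/(\delta(1-\gamma))$ satisfies $\gamma(1-\chi)>1/\nu$. Subadditivity of $z\mapsto z^\gamma$, together with (S6) and (S5), gives

$$\mathbb E'Z_1^\gamma\le\sum_{j\ge1}\big(Kn^{-\gamma(1-\chi)}\big)^j\to0 .$$

*Step 5: Large parts.* If $x_S>x_0$, then $|S|\ge\delta x_0K$. Now take $\gamma>0$ so small that

$$\frac\nu{1-\gamma}-(1-\gamma)(\nu-1)\le1+\frac\delta2 .$$

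By (S4), $x_S^\nu\le(1-\delta)|S|/K$. So w.h.p., for all these sets, the right side of (S6) is at most

$$(1+\delta/2)\,x_S^\nu H+o(H)\le(1-\delta/3)\,|S|\log n .$$

Consequently $\mathbb E'Z_2^\gamma\le2^Kn^{-\gamma\delta^2x_0K/3}\to0$. Markov's inequality, applied conditionally to $Z_1$ and $Z_2$, gives $Z\to0$ in probability. ∎

## S-C. Proof of Theorem 2

### S-C.1 Every signature above the threshold has a visible part

**Lemma S-5 (Extremal inequality).** *Let $q_1\ge\dots\ge q_r>0$ have sum one and partial sums $E_j$, and let $\delta\in(0,1)$. If $E_j^\nu\le j/K+\delta$ for all $j$, then*

$$\sum_l\sqrt{q_l}\ge(1-\sqrt\delta)\,\mu\sqrt K .$$

*Proof.* Let $X$ be piecewise linear on $[0,1]$, with $X(0)=0$ and $X(E_j)=j$. Let $X_0(x)=K(x^\nu-\delta)_+$. The hypothesis says that $X_0(E_j)\le X(E_j)$.

The step function $\phi=(X')^{-1/2}$ is positive and nonincreasing, so it is a nonnegative combination of the indicators of the intervals $[0,E_j]$. Thus $\int_0^1\phi X_0'\le\int_0^1\phi X'$. Both $\int_0^1\phi X'$ and $\int_0^11/\phi$ equal $\sum_l\sqrt{q_l}$. By the Cauchy–Schwarz inequality,

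$$\sum_l\sqrt{q_l}\ge\int_0^1\sqrt{X_0'(x)}\,dx=\mu\sqrt K\big(1-\delta^{(1+\nu)/(2\nu)}\big).$$

The exponent of $\delta$ is at least $1/2$, which proves the claim. ∎

**Lemma S-6 (Sparse filter).** *For each $\varepsilon>0$ there are $\delta\in(0,1)$ and $B<\infty$ with the following property. Suppose $\|\mathbf h\|_1\le R$ and $\mathbf h^H\mathbf C^{-1}\mathbf h\ge(1+\varepsilon/2)\theta_N$. Then there are $j\ge1$ with $j/K+\delta<1$ and a filter $\mathbf w$ such that*

$$\mathbf w^H\mathbf C\mathbf w=1,\qquad|\mathbf w^H\mathbf h|^2\ge\theta_N\,(j/K+\delta)^{1/\nu}.$$

*The support of $\mathbf w$ lies in $j$ intervals of length $B$, and within distance $B$ of the support of $\mathbf h$.*

*Proof.* Take $\mathbf W$ from Lemma S-2(iii), accurate enough that $\mathbf u=\mathbf W\mathbf h$ has $\|\mathbf u\|^2\ge(1+\varepsilon/4)\theta_N$. Let $d$ be its bandwidth. Each column of $\mathbf W$ is supported on $2d+1$ consecutive sensors, and has norm at most $\sqrt g$ by Lemma S-2(i).

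Partition the sensors into consecutive blocks of length $B_0>2d$, with a uniformly random offset. A given column is cut with probability at most $2d/B_0$. If it is cut, the norms of its two pieces sum to at most $\sqrt{2g}$. By the triangle inequality, some offset gives

$$\sum_{\text{blocks }J}\|\mathbf P_J\mathbf u\|\le(1+d/B_0)R\sqrt g .$$

Let $q_l$ be the nonzero values of $\|\mathbf P_J\mathbf u\|^2/\|\mathbf u\|^2$, in decreasing order. For $B_0$ large and $\delta$ small, (3) gives

$$\sum_l\sqrt{q_l}\le\frac{1+d/B_0}{\sqrt{1+\varepsilon/4}}\,\mu\sqrt K<(1-\sqrt\delta)\,\mu\sqrt K .$$

By Lemma S-5, some $j$ satisfies $1\ge E_j^\nu>j/K+\delta$.

Let $\mathbf P$ project onto the $j$ leading blocks, and put $\mathbf w_0=\mathbf W^H\mathbf P\mathbf u$. Then $\mathbf w_0^H\mathbf h=\|\mathbf P\mathbf u\|^2$. Since $\mathbf W\mathbf C\mathbf W^H\preceq\mathbf I$, we also have $\mathbf w_0^H\mathbf C\mathbf w_0\le\|\mathbf P\mathbf u\|^2$. After normalization, $|\mathbf w^H\mathbf h|^2\ge\|\mathbf P\mathbf u\|^2\ge\theta_NE_j$. The support claims hold with $B=B_0+2d$. ∎

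### S-C.2 Deviations of the score

**Lemma S-7 (Score bounds).** *Condition on the textures. Fix $I$, $b\le t$, $z>0$, and a subspace $\mathcal V$ of dimension at most $d$.*

*(i) Suppose $\|\mathbf M^H\mathbf w\|^2\le b\,\mathbf w^H\mathbf C\mathbf w$ on $\mathcal V$. With probability at least $1-2e^{-z}$, all nonzero $\mathbf w\in\mathcal V$ satisfy*

$$A_I(\mathbf w;b,t)\le(1+3/\ell)(z+\ell d).$$

*(ii) With probability at least $1-6e^{-z}$, all nonzero $\mathbf w\in\mathcal V$ with $\|\mathbf M^H\mathbf w\|^2\ge(t+b)\,\mathbf w^H\mathbf C\mathbf w$ satisfy*

$$A_I(\mathbf w;b,t)\ge(1-4/\ell)\Psi_I(b,t)-C\ell\,(t/b)^2(d+z),$$

*provided the right side is positive.*

*Proof.* Use the notation of (5), and put $T=Q-\sum_i\omega_i$. Then $A_I=T-(1+3/\ell)U$.

(i) Choose a basis matrix $\boldsymbol\Phi$ of $\mathcal V$ with $\boldsymbol\Phi^H\mathbf C\boldsymbol\Phi=\mathbf I$. The independent Gaussian vectors $\boldsymbol\xi_i=\boldsymbol\Phi^H\mathbf y_i/\sqrt{\sigma_i}$ have covariance at most $\mathbf I$, and

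$$\max_{\mathcal V}Q=\lambda_{\max}\Big(\sum_i\omega_i\boldsymbol\xi_i\boldsymbol\xi_i^H\Big).$$

The sublevel sets of this function of $(\boldsymbol\xi_i)_i$ are convex and symmetric. By Anderson's inequality [18], increasing the covariance of a centered Gaussian vector can only decrease the probability of such a set. We may therefore take the $\boldsymbol\xi_i$ standard.

Let $\mathbf X=\sum_i\omega_i(\boldsymbol\xi_i\boldsymbol\xi_i^H-\mathbf I)$. For a unit vector $\mathbf v$, (S2) gives

$$\mathbb Ee^{\mathbf v^H\mathbf X\mathbf v}=e^U,\qquad\mathbb Ee^{-\mathbf v^H\mathbf X\mathbf v}\le e^{\sum_i\omega_i^2/2}\le e^U .$$

The unit sphere has a $1/\ell$-net of size at most $(3\ell)^{2d}\le e^{\ell d}$. With the stated probability, $|\mathbf v^H\mathbf X\mathbf v|\le U+z+\ell d$ on this net. Hence

$$T\le\|\mathbf X\|\le(1-2/\ell)^{-1}(U+z+\ell d)\le(1+3/\ell)(U+z+\ell d).$$

(ii) Normalize $\mathbf w^H\mathbf C\mathbf w=1$, and write $\|\mathbf M^H\mathbf w\|^2=rt$ with $r\ge1+b/t$. With $\boldsymbol\zeta_i=(\mathbf s_i,\mathbf x_i)$,

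$$\mathbf w^H\mathbf y_i=\sqrt{rt}\;\mathbf v_1^H\boldsymbol\zeta_i+\sqrt{\tau_i}\;\mathbf v_2^H\boldsymbol\zeta_i .$$

Here $\mathbf v_1\propto(\mathbf M^H\mathbf w,\mathbf 0)$ and $\mathbf v_2=(\mathbf 0,\mathbf C^{1/2}\mathbf w)$ are orthonormal, and they lie in a fixed space of dimension at most $2d$.

Expanding $Q$ gives three sums, with weights $\omega_it/\sigma_i$, $\omega_i\sqrt{t\tau_i}/\sigma_i$ and $\omega_i\tau_i/\sigma_i$. Each weight is at most $(t/b)\omega_i$. Writing $\Psi=\Psi_I(b,t)$, we have $\sum_i\omega_i^2\le2\Psi$. By (S1) and the arithmetic–geometric mean inequality, with the stated probability the three centered matrices have norm at most

$$\Delta=\Psi/(8\ell)+C'\ell\,(t/b)^2(d+z).$$

Let $V=\sum_iD_+(a_i)=\Psi+U$. The first weights sum to $V$, and the third sum to $\sum_i\omega_i-(b/t)V$. Thus

$$T\ge(r-b/t)V-(\sqrt r+1)^2\Delta\ge r(V-4\Delta)-(b/t)V .$$

Take $C=8C'$. The positivity proviso implies $V\ge4\Delta$, so the last expression is smallest at $r=1+b/t\le2$. This gives $T\ge V-8\Delta$. The claim follows from $U\le\Psi$. ∎

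**Passing to the estimated score.** Put $\eta_N=N^{-1/2}\log^2N$. Since $b\ge N^{-1/2}$, Lemma S-3 shows that w.h.p. all $\sigma_i$ and all $\mathbf w^H\mathbf C\mathbf w$ are estimated with relative error $o(\eta_N)$. The logarithm of each summand of $Q$, $G$ and $U$ is a 2-Lipschitz function of $\log\sigma_i$. These three sums are therefore estimated with relative error at most $\eta_N$, and

$$|\hat A_I-A_I|\le\eta_N(Q+G+3U/\ell)\le\eta_N(A_I+3G).$$

Finiteness of $\psi$ gives $\mathbb E[\tau^{-1}]<\infty$. So w.h.p. $G\le N^{-0.3}\sum_i\tau_i^{-1}\le CN^{0.7}$. Hence w.h.p., for all $\mathbf w,b,t$ and both samples,

$$(1-\eta_N)A_I-N^{0.21}\le\hat A_I\le(1+\eta_N)A_I+N^{0.21}.\tag{S7}$$

### S-C.3 Completion of the proof

By (4),

$$N^{-1/2}\ll\theta_N\ll N^{-0.3},\qquad N^{1/4}\ll K,\qquad\ell^3K\ll H.\tag{S8}$$

*Step 1: No overestimation.* Condition on the textures and on the snapshots in $I_1$. This fixes every set $\hat J_b^+$. Among the filters supported on such a set, those with $\mathbf M^H\mathbf w=\mathbf 0$ form a subspace of codimension at most $p$.

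Apply Lemma S-7(i) to this subspace with $z=N^{1/4}$, and take a union bound over at most $N^3$ triples $(b,b',t')$. By (S7), w.h.p. none of these filters satisfies (7). Hence $\hat p\le p$.

*Step 2: Choice of constants.* Take $\delta$ and $B$ from Lemma S-6. Choose $\varrho\in(0,\delta/2)$ so small that $\sqrt{1+\varepsilon}-\sqrt{2\varrho}\ge\sqrt{1+\varepsilon/2}$ and

$$\Big((x+\delta)^{1/(2\nu)}-\sqrt{2\varrho}\Big)^2\ge(x+\delta/2)^{1/\nu}+2\varrho\qquad(0\le x\le1).\tag{S9}$$

Put $x_1=\varrho f_-/(3f_+)$. Take $\beta_0$ from Lemma S-4(ii) with $\eta=\min(\delta/4,\,x_1^\nu/2)$. Let $b$ be the largest point of $\mathcal G$ not exceeding $\min(\beta_0,x_1)\theta_N$. Then $b\asymp\theta_N$.

*Step 3: Few sensors are selected.* Lemma S-1 gives a deterministic set $J_0$ with $|J_0|=O(K)$ and $\|\mathbf P_{J_0^c}\mathbf M\|^2\le f_-b$. All filters supported outside $J_0$ satisfy the hypothesis of Lemma S-7(i).

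There are at most $(em/j)^j$ unions of $j$ intervals. For each of them, apply that lemma to the filters supported on the union minus $J_0$, with $d=j\ell$ and $z=j\log(em/j)+N^{1/4}$. The total failure probability, over all $j$ and $t$, is at most $2mNe^{-N^{1/4}}$. By (S7), w.h.p. no filter supported outside $J_0$ is $b$-significant. Minimality then gives

$$|\hat J_b|\le|J_0|,\qquad|\hat J_b^+|=O(\ell K).$$

*Step 4: Every signal direction is retained.* Write $J=\hat J_b^+$. We claim that w.h.p.

$$\|\mathbf P_J\mathbf M\mathbf v\|^2\ge f_-\varrho\,\theta_N\qquad\text{for all unit }\mathbf v.\tag{S10}$$

Let $\mathcal V$ be the space of filters supported within distance $\ell$ of $J_0$. It is deterministic and has dimension $O(\ell K)$. W.h.p. Lemma S-7(ii) holds on $\mathcal V$, with $I=I_1$ and $z=N^{1/4}$, for all $t\ge b$ in $\mathcal G$. We work on this event and on those of (S7) and Lemma S-4(ii).

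Suppose (S10) fails at $\mathbf v$. Put $\mathbf h=\mathbf P_{J_0\setminus J}\mathbf M\mathbf v$. Then

$$\|\mathbf C^{-1/2}(\mathbf M\mathbf v-\mathbf h)\|^2\le\varrho\theta_N+b\le2\varrho\theta_N .$$

So $\mathbf h$ satisfies the hypotheses of Lemma S-6, which supplies $j<K$ and a filter $\mathbf w$. Since $\ell\ge B$, this filter belongs to $\mathcal V$ and its support misses $\hat J_b$.

Let $t$ be the smallest point of $\mathcal G$ that is at least $\theta_N(j/K+\delta/2)^{1/\nu}$. Then $1\le t/b=O(1)$. By (S9),

$$\|\mathbf M^H\mathbf w\|^2\ge\big(|\mathbf w^H\mathbf h|-\sqrt{2\varrho\theta_N}\big)^2\ge t+b .$$

Lemmas S-7(ii) and S-4(ii), with (S7) and (S8), now give

$$\hat A_{I_1}(\mathbf w;b,t)\ge\big(j/K+\delta/4-o(1)\big)H .$$

On the other hand, $j\log(em/j)\le j\log(m/K)+K$. By (4) and (S8),

$$\operatorname{pen}(j)\le\big(j/K+o(1)\big)H .$$

Both error terms are uniform in $j<K$. Thus $\mathbf w$ is $b$-significant and its support misses $\hat J_b$. This contradiction proves (S10).

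*Step 5: No underestimation.* Condition again on the textures and the first sample. By (S10), the range of $\mathbf P_J\mathbf M$ has dimension $p\le|J|=O(\ell K)$. Every $\mathbf w$ in this range satisfies

$$\|\mathbf M^H\mathbf w\|^2\ge f_-\varrho\theta_N\|\mathbf w\|^2\ge3x_1\theta_N\,\mathbf w^H\mathbf C\mathbf w .$$

Take $b'=b$, and let $t'$ be the smallest point of $\mathcal G$ that is at least $x_1\theta_N$. Then $t'+b\le3x_1\theta_N$, and Lemma S-4(ii) gives $\Psi_{I_2}(b,t')\ge x_1^\nu H/(2\ell)$.

By Lemma S-7(ii), (S7) and (S8), w.h.p. $\hat A_{I_2}\ge x_1^\nu H/(4\ell)$ throughout this range. The threshold in (7) is $O(\ell^2K)=o(H/\ell)$. Hence $\hat p\ge p$. ∎

## S-D. Proof of Theorem 3

*Part (a).* Choose an integer $k\ge1$ with $\theta N^{1/\nu}\ll k\ll\sqrt N$. Place $p$ common sources $\sqrt{f_+\theta}\,\mathbf e_j$ on $p$ reserved sensors. From the other sensors form $k$ groups of size $n=\lfloor(m-p)/k\rfloor$, so that $k/n\to0$.

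The extra source has amplitude $\sqrt{f_+\theta/k}$ at one uniformly chosen sensor in each group. Its $\ell^1$ norm is $\sqrt{f_+\theta k}\to0$. Both hypotheses therefore satisfy Assumption 3 at level $\theta$.

Reduce to white noise using $\mathbf C\succeq f_-\mathbf I$. Reveal also the moduli $|s_i|$ of the extra source, drawn independently of the data when that source is absent. Put $r_i=f_+\theta|s_i|^2/(f_-\tau_i)$. Two independent signatures share $X\sim\operatorname{Bin}(k,1/n)$ sensors. Averaging over the uniform phases gives the conditional $\chi^2$ divergence

$$1+\chi^2=\mathbb E_X\prod_iI_0(2r_iX/k).$$

Here $I_0$ is the modified Bessel function, which satisfies $\log I_0(2z)\le\min(z^2,2z)$.

The variable $|s_i|^2/\tau_i$ has a continuous survival function $\bar F(z)\le Cz^{-\nu}$. Daniels' theorem [19] states that the empirical survival function $\bar F_N$ satisfies $\mathbb P(\sup_z\bar F_N(z)/\bar F(z)\ge L)=1/L$ for $L\ge1$. So the decreasing rearrangement of $(r_i)$ obeys, simultaneously in $i$,

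$$r_{(i)}\le O_{\mathbb P}(1)\,\theta\,(N/i)^{1/\nu}.$$

Since $\nu\le1$, w.h.p. $r_{(i)}\le k/(2i)$ for all $i$. On this event, for $j\ge1$,

$$\sum_i\log I_0(2r_ij/k)\le\sum_{i\le j}\frac ji+\sum_{i>j}\frac{j^2}{4i^2}\le j\log j+2j .$$

As $\mathbb P(X=j)\le(ek/(nj))^j$, we obtain $\chi^2\le\sum_{j\ge1}(e^3k/n)^j\to0$.

*Part (b).* Assume $P\ge1$. Put $\tau_*=N^{-1/\nu}$ and $\vartheta=\sqrt N\,\tau_*$. Let $d_i$ be the smallest squared distance from $\mathbf y_i$ to the span of $P$ other snapshots. Arrange the $2P$ snapshots with the smallest $d_i$ into two $m\times P$ matrices $\mathbf Y_1,\mathbf Y_2$. Let $\hat p$ count the singular values of $\mathbf Y_1^H\mathbf Y_2$ above $\sqrt{\theta\vartheta}$.

*Step 1: The selected snapshots are quiet.* The range of $\mathbf M$ and any $P$ other snapshots span a space of dimension at most $2P$, independent of $\mathbf x_i$. The squared distance from $\mathbf C^{1/2}\mathbf x_i$ to this space is at least $f_-m/2$, except with exponentially small probability. A union bound over at most $N^{P+1}$ choices gives, w.h.p.,

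$$d_i\ge f_-m\tau_i/2\qquad\text{for all }i .$$

The $2P$ smallest textures are $O_{\mathbb P}(\tau_*)$. For each of the corresponding indices, $\mathbf s_i$ is a linear combination of $p$ of the other source vectors in that group, with coefficients $O_{\mathbb P}(1)$. Subtracting the same combination of snapshots cancels the signal, so $d_i=O_{\mathbb P}(m\tau_*)$.

All selected snapshots therefore have textures $O_{\mathbb P}(\tau_*)$. For fixed $L$, only $O_{\mathbb P}(1)$ textures lie below $L\tau_*$. By a union bound, it suffices to treat two disjoint groups that are chosen from the textures alone and have $\tau_i\le L\tau_*$.

*Step 2: The singular values separate.* Let $\boldsymbol\Pi$ project onto the range of $\mathbf M$. Then

$$\mathbf Y_1^H\mathbf Y_2=(\boldsymbol\Pi\mathbf Y_1)^H(\boldsymbol\Pi\mathbf Y_2)+\mathbf Y_1^H(\mathbf I-\boldsymbol\Pi)\mathbf Y_2 .$$

The entries of the second term are centered, with variance at most $L^2\tau_*^2f_+^2m$. Its norm is thus $O_{\mathbb P}(\vartheta)$.

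The first term has rank at most $p$. For $p\ge1$, its $p$-th singular value is at least $\sigma_p(\boldsymbol\Pi\mathbf Y_1)\,\sigma_p(\boldsymbol\Pi\mathbf Y_2)$. If $\mathbf S_a$ is the $p\times P$ source matrix of group $a$, then

$$\sigma_p(\boldsymbol\Pi\mathbf Y_a)\ge\sqrt{f_-\theta}\;\sigma_p(\mathbf S_a)-O_{\mathbb P}(\sqrt{\tau_*}),\qquad1/\sigma_p(\mathbf S_a)=O_{\mathbb P}(1).$$

Since $\tau_*\ll\vartheta\ll\sqrt{\theta\vartheta}\ll\theta$, Weyl's inequality gives $\hat p=p$ w.h.p. ∎

## S-E. Proof of Theorem 4

*Part (a).* For order $k$, take $\mathbf M_1=\sqrt{f_+\theta}\,[\mathbf e_1,\dots,\mathbf e_k]$. For order $k-1$, draw $\mathbf v$ uniformly from the unit sphere of $\mathbb C^k$, and multiply $\mathbf M_1$ on the right by an orthonormal basis of $\mathbf v^\perp$. Since $k\theta\to0$, both matrices satisfy Assumption 3 at level $\theta$.

Reduce to white noise on the first $k$ sensors and rescale each snapshot. The two covariance matrices become $\mathbf I$ and $\mathbf I-\omega_i\mathbf v\mathbf v^H$, where $\omega_i=f_+\theta/(f_+\theta+f_-\tau_i)$. Put $\Omega=\sum_i\omega_i^2$. Assumption 5 gives

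$$\mathbb E\min(1,t/\tau)^2=\int_0^12z\,\mathbb P(\tau\le t/z)\,dz\le Ct^\nu .$$

Hence $\mathbb E\,\Omega\le CN\theta^\nu=o(k)$.

For an independent copy $\mathbf v'$, the variable $X=|\mathbf v^H\mathbf v'|^2$ has law $\operatorname{Beta}(1,k-1)$. Bernoulli's inequality gives $1-\omega_i^2X\ge(1-X)^{\omega_i^2}$. Given the textures, and when $\Omega<k-1$,

$$1+\chi^2=\mathbb E_X\prod_i(1-\omega_i^2X)^{-1}\le\mathbb E_X(1-X)^{-\Omega}=\frac{k-1}{k-1-\Omega}.$$

The right side tends to one in probability.

*Part (b).* Put

$$\vartheta=\big((\log N)^\nu/N\big)^{1/(1+\nu)},\qquad b=\vartheta/\log N,\qquad n=\lceil1/\vartheta\rceil ,$$

so that $Nb^\nu=1/\vartheta$. Let $\mathbf Y_I$ collect the snapshots in $I=\{i:\hat\tau_i\le b\}$. Define $\hat p$ as the largest dimension of a subspace whose nonzero elements all satisfy

$$\|\mathbf Y_I^H\mathbf w\|>(\theta/\vartheta)^{1/4}\big(\|\mathbf w\|+\sqrt\vartheta\,\|\mathbf w\|_1\big).\tag{S11}$$

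Let $I_-=\{i:\tau_i\le b/2\}$ and $I_+=\{i:\tau_i\le2b\}$. Since $b\gg\log N/N$, Lemma S-3 gives $I_-\subset I\subset I_+$ w.h.p. By Assumption 5, w.h.p. $|I_\pm|\asymp n$.

Let $\mathbf Z$ collect the noise vectors indexed by $I_+$. Given the textures, apply (S1) to every support of size $n$, with $z=2n\log m$. W.h.p. all $n$-sparse vectors satisfy

$$\|\mathbf Z^H\mathbf w\|^2\le Cbn\log N\,\|\mathbf w\|^2\le C'\|\mathbf w\|^2 .$$

Sorting the entries of any $\mathbf w$ by magnitude splits it into $n$-sparse pieces whose norms sum to at most $\|\mathbf w\|+\|\mathbf w\|_1/\sqrt n$. Therefore, for all $\mathbf w$,

$$\|\mathbf Z^H\mathbf w\|\le C\big(\|\mathbf w\|+\sqrt\vartheta\,\|\mathbf w\|_1\big).$$

No vector in the kernel of $\mathbf M^H$ can then satisfy (S11), so $\hat p\le p$.

Now let $\mathbf w$ lie in the range of $\mathbf M$. Since $\mathbf M^H\mathbf M\succeq f_-\theta\,\mathbf I$,

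$$\|\mathbf M^H\mathbf w\|\ge\sqrt{f_-\theta}\,\|\mathbf w\|,\qquad\sqrt\vartheta\,\|\mathbf w\|_1\le R\sqrt{\vartheta/(f_-\theta)}\;\|\mathbf w\|\le\|\mathbf w\| .$$

Lemma S-1 gives $p\le R^2/(f_-\theta)=o(n)$. By (S1), w.h.p. $\sum_{i\in I_-}\mathbf s_i\mathbf s_i^H\succeq\tfrac12|I_-|\,\mathbf I_p$. Hence

$$\|\mathbf Y_I^H\mathbf w\|\ge\big(C^{-1}\sqrt{\theta/\vartheta}-C\big)\|\mathbf w\| .$$

As $\theta/\vartheta\to\infty$, condition (S11) holds throughout the range of $\mathbf M$. Thus $\hat p\ge p$. ∎
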